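\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PA}{\mathbb{P}_A}
\newcommand{\PB}{\mathbb{P}_B}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Efficient Cox Regression with Prevalent Cases in EHRs - a Regularized One-Step Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobank participants are recruited at different ages, and many report a disease that began before recruitment. The partial likelihood discards these ``prevalent'' onset ages. Keret and Gorfine used them through a pairwise pseudolikelihood, and stated an asymptotic normality theorem under Cox models for the three illness-death transitions and for censoring. We construct an estimator that attains the semiparametric efficiency bound of the Cox illness-death model. It needs no model for censoring or recruitment, allows the risk sets to vanish at young ages, and has a consistent variance estimator that involves no resampling. The cumulative baseline hazard of disease is also estimated efficiently, at rate $\sqrt n$, even at ages at which nobody was under follow-up. These results hold for baseline hazards that are bounded away from zero and of bounded variation, under a rank condition on the mortality effects. We also prove that the gain over the partial likelihood is strict, and that the pairwise estimator can be inconsistent when onset precedes the youngest recruitment age.
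\end{abstract}

{\bf keywords:} EHR; Illness-death model; Left truncation; Prevalent; Semiparametric efficiency.

\section{Introduction}

Biobanks linked to electronic health records (EHRs) enrol living adults and follow them until death or censoring. A participant is an ``incident'' case if the disease under study is diagnosed during follow-up, and a ``prevalent'' case if it was diagnosed earlier. Prevalent cases can be a large share of the events. In the UK Biobank, which recruited at ages 40 to 69, they make up roughly 40\% of the bladder cancers \citep{KG} and half of the breast cancers \citep{ZG}.

A prevalent case is seen only if the patient survived until recruitment, so mortality must be accounted for before the onset age can be used. This is hardest for onsets below the youngest recruitment age, because the study records no deaths at those ages. This paper determines how much information the prevalent cases carry about a Cox model for onset, and gives an estimator that recovers all of it.

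\subsection{Related Work}

The usual analysis is the partial likelihood (PL) with delayed-entry risk sets \citep{AG}, to which prevalent onsets do not contribute. The likelihood that conditions only on covariates, recruitment age and survival to recruitment does use them. It was studied by \citet{SKK}, and by \citet{VM}, who showed its efficiency advantage in parametric models. The underlying relation between prevalence and incidence is classical \citep{Kei}. \citet{Gor} treat a frailty model, conditioning on the history at entry and using external information on early mortality.

The closest work is \citet{KG}, henceforth KG; our references are to its arXiv version. Adapting the pairwise pseudolikelihood of \citet{LQ}, KG postulate Cox models for the three transitions and for random censoring, and plug in PL and Breslow estimators of the nuisance parameters. Their Theorems 1 and 2 state consistency and asymptotic normality of the estimated disease coefficients. Their assumption A.6 requires a positive fraction of the cohort to enter exactly at the youngest recruitment age. The limiting variance is left implicit and is estimated by bootstrap. The gain over PL is demonstrated numerically, and the baseline hazard is estimated without the prevalent cases.

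More recently, \citet{GZS} and \citet{ZG} used prevalent cases to estimate the cumulative incidence, without covariates and conditionally on survival to the youngest recruitment age. We know of no earlier estimator shown to attain the efficiency bound in the semiparametric regression problem.

\subsection{Our Contribution}

Theorem 2 below strengthens the main theorem of KG in four ways.
\begin{enumerate}[label=(\roman*)]
\item The estimator is semiparametrically efficient. No regular estimator has a smaller asymptotic variance, even if the censoring distribution is known.
\item The censoring model and the requirement of an atom in the recruitment distribution are removed.
\item The variance has a variational formula, and a consistent estimate of it is a by-product of the point estimate.
\item The result covers all regression coefficients jointly with the cumulative baseline hazard of disease, at any finite set of ages.
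\end{enumerate}
Section 3 shows that the gain over PL is strict. It also gives a model satisfying the assumptions of KG's Theorem 1 in which the pairwise estimator is inconsistent and ours is efficient.

We use regularity conditions that KG do not list: bounds on the baseline hazards and on their variation, and a rank condition. When the risk sets are non-negligible from the youngest recruitment age on, as in KG, a variant that conditions on the earlier onsets needs neither bounded variation nor the rank condition.

The estimator is a one-step correction with sample splitting \citep{Sch}. Its direction is found by a lightly penalized quadratic problem, whose value we bound through the true Riesz representer. Both devices come from the augmented minimax linear estimation of \citet{HW}, developed for linear functionals of a regression function. The work specific to our problem is to recover mortality at ages without follow-up, to prove that the information is positive, and to control a nonlinear likelihood with vanishing risk sets.

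\section{Methodology}

Let $T_1$ and $T_2$ be the ages at onset and death, with $T_1=\infty$ after a disease-free death, and let $Z$ be a vector of time-independent covariates. The transitions healthy$\to$diseased, healthy$\to$dead and diseased$\to$dead are indexed by $k\in\{12,13,23\}$. At age $t$, transition $k$ has hazard
\begin{equation}\label{model}
h_k(t)\exp\{\beta_k^TZ_k(T_1)\}.
\end{equation}
Here $Z_{12}(s)=Z_{13}(s)=Z$, and $Z_{23}(s)$ is a known function of $Z$ and the onset age $s$, such as $(Z^T,s)^T$. We abbreviate $Z_k(T_1)$ to $Z_k$.

The sample consists of $n$ people who were alive at their recruitment age $R$. Follow-up is censored at an age $C\in[R,\tau]$. We observe $R$, $Z$, $V=\min(T_1,T_2,C)$, $W=\min(T_2,C)$ and the event types. Let $N_k(t)$ count the observed transitions of type $k$ in $(R,t]$, and put
\[
Y_{12}(t)=Y_{13}(t)=\ind{R<t\le V},\qquad Y_{23}(t)=\ind{\max(R,T_1)<t\le W}.
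\]

Fix two ages $0\le c\le t_0<\tau$, with $R\ge c$. The age $t_0$ is any age after which the risk sets are non-negligible, typically one inside the recruitment window. Onsets up to age $c$ are conditioned upon. \emph{The main case is $c=0$, in which every prevalent onset is used.} Write
\[
G=\ind{T_1>c},\qquad X=(R,Z,G),\qquad
S=\begin{cases}T_1,& c<T_1\le R,\\ \infty,&\text{otherwise.}\end{cases}
\]
The parameter $\theta=(\beta,h)$ collects the $d$ regression coefficients and the three baseline hazards. It lies in the Hilbert space $\mathcal H=\mathbb R^d\times L_2[c,\tau]^3$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Its true value is $\theta^o$.

Set $\iota_{12}=\iota_{13}=1$ and $\iota_{23}=-1$. For $s>c$, divide the density of falling ill at $s$ and surviving to $R$ by the probability of being healthy at $R$. The resulting odds are
\begin{align*}
\rho_\theta(s,X)&=G\,\ind{s\le R}\,h_{12}(s)\exp\{\beta_{12}^TZ+\Gamma_\theta(s,X)\},\\
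\Gamma_\theta(s,X)&=\sum_k\iota_k\,e^{\beta_k^TZ_k(s)}\int_s^Rh_k(t)\,dt .
\end{align*}
Given $X$, therefore, $S$ has mass $\pi_\theta=(1+\int_c^\tau\rho_\theta\,ds)^{-1}$ at $\infty$ and density $\pi_\theta\rho_\theta$ on $(c,\tau]$. With $\alpha_{\theta k}(t)=Y_k(t)e^{\beta_k^TZ_k}h_k(t)$, the likelihood of one observation given $X$ is proportional to
\begin{equation}\label{lik}
\pi_\theta\,\rho_\theta(S,X)^{\ind{S<\infty}}\prod_k\exp\Big\{\int\log\alpha_{\theta k}\,dN_k-\int\alpha_{\theta k}\,dt\Big\}.
\end{equation}
Integrals without limits are over $(c,\tau]$. The censoring distribution does not appear in Eq.\eqref{lik}.

\subsection{The Proposed Approach}

For a direction $u=(b,a)\in\mathcal H$, the derivatives of the log-hazards and of the log-odds along $\theta+xu$, at $x=0$, are
\begin{align*}
g_{\theta k}u(t)&=b_k^TZ_k+a_k(t)/h_k(t),\\
\kappa_\theta u(s,X)&=b_{12}^TZ+\frac{a_{12}(s)}{h_{12}(s)}+\sum_k\iota_k\,e^{\beta_k^TZ_k(s)}\int_s^R\{a_k(t)+b_k^TZ_k(s)h_k(t)\}\,dt .
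\end{align*}
Put $\kappa_\theta u(\infty,X)=0$ and $f_\theta u=\kappa_\theta u-\E_\theta\{\kappa_\theta u(S,X)\mid X\}$. The score of Eq.\eqref{lik} is
\[
\ell_\theta u=\sum_k\int g_{\theta k}u\,(dN_k-\alpha_{\theta k}\,dt)+f_\theta u(S,X).
\]
The information has a prospective and a retrospective part,
\[
p_\theta(u,u')=\sum_k\int g_{\theta k}u\;g_{\theta k}u'\;\alpha_{\theta k}\,dt,\qquad
q_\theta(u,u')=\Cov_\theta(\kappa_\theta u,\kappa_\theta u'\mid X),
\]
and we write $\mathcal I=\E(p_{\theta^o}+q_{\theta^o})$.

An ordinary Fisher scoring step is not available, because $\mathcal I$ need not have a bounded inverse. At ages without follow-up, $a_{13}$ and $a_{23}$ enter the score only through their integrals. We add a ridge penalty of order slightly above $1/n$, which absorbs the sampling error in the information and causes a bias of smaller order than $n^{-1/2}$.

\subsection{Cox Model - Estimation}

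Let $H_{12}(t)=\int_c^th_{12}(s)\,ds$ and fix ages $t_1,\dots,t_m\in[c,\tau]$. The target is
\[
\vartheta=\big(\beta_{12}^T,\beta_{13}^T,\beta_{23}^T,H_{12}(t_1),\dots,H_{12}(t_m)\big)^T .
\]
Its $j$th coordinate is a linear functional $\chi_j(\theta)$ on $\mathcal H$. Split the sample into halves $A$ and $B$, with sample averages $\PA$ and $\PB$, and let $\lambda=(\log n)^2/n$.
\begin{enumerate}[label=(\roman*)]
\item From half $A$, compute the pilot estimator $\wt\theta$ of Appendix A.1. It uses PL fits and a sequence of three-parameter convex problems.
\item Define the inner product
\[
\langle u,u'\rangle_n=\PA\,p_{\wt\theta}(u,u')+\PB\,q_{\wt\theta}(u,u')+\lambda\langle u,u'\rangle,
\]
with norm $\|\cdot\|_n$. Let $\wh v_j\in\mathcal H$ be the unique solution of the linear equation
\begin{equation}\label{normal}
\langle\wh v_j,u\rangle_n=\chi_j(u)\qquad\text{for all }u\in\mathcal H.
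\end{equation}
\item Form the vector with entries $\chi_j(\wt\theta)+\PB\,\ell_{\wt\theta}\wh v_j$ and the matrix with entries $\chi_i(\wh v_j)$.
\item Exchange the halves and average the two results, obtaining $\wh\vartheta$ and $\wh{\mathcal V}$.
\end{enumerate}
The likelihood \eqref{lik} is never maximized, and its integrals are evaluated only at the pilot. Note that $\wh v_j$ depends on half $B$ only through the $X_i$.

\subsection{Cox Model - Asymptotic Results and Variance Estimation}

Assumptions A.1--A.4 and all proofs are in Appendix A.2. Write $\delta=\theta^o-\wt\theta=(\delta\beta,\delta h)$ and
\[
\varepsilon=|\delta\beta|+\max_k\sup_{c\le t\le\tau}\Big|\int_c^t\delta h_k(s)\,ds\Big| .
\]
The first theorem says that the pilot recovers all three hazards, including at ages without follow-up.

\begin{theorem}
Under A.1--A.4, there is a constant $K$ such that $K^{-1}\le\wt h_k\le K$ for all $k$, with probability tending to one. Moreover,
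\[
|\delta\beta|=O_p(n^{-1/2}),\qquad\|\delta\|=o_p(1),\qquad\varepsilon\,(\varepsilon+\|\delta h_{12}\|_2)=o_p(n^{-1/2}).
\]
If $c<t_0$, then $\|\delta\|=O_p(n^{-1/30}\log n)$.
\end{theorem}

Let $\mathcal T$ be the closure of $\{\ell_{\theta^o}u:u\in\mathcal H\}$ among the square-integrable functions of one observation. The following is the main result.

\begin{theorem}
Under A.1--A.4, for each $j$ there is a unique $\psi_j\in\mathcal T$ with $\E(\psi_j\,\ell_{\theta^o}u)=\chi_j(u)$ for all $u\in\mathcal H$. Let $\xi=(\psi_1,\psi_2,\dots)^T$, let $\xi_i$ be its value at observation $i$, and let $\mathcal V=\Var(\xi)$.
\begin{enumerate}[label=(\alph*)]
\item As $n\to\infty$,
\[
\sqrt n(\wh\vartheta-\vartheta^o)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\xrightarrow{D}N(0,\mathcal V).
\]
\item $\wh{\mathcal V}\xrightarrow{p}\mathcal V$, and for every vector $l$,
\begin{equation}\label{var}
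l^T\mathcal Vl=\sup_{u\in\mathcal H}\Big\{2\sum_jl_j\chi_j(u)-\mathcal I(u,u)\Big\}.
\end{equation}
\item If $c=0$, then $\mathcal V$ is the semiparametric efficiency bound for $\vartheta$ in model \eqref{model}, and $\wh\vartheta$ is regular and efficient. This holds whether the censoring distribution is unrestricted, follows a Cox model, or is known.
\end{enumerate}
\end{theorem}

\section{Comparison with Existing Estimators}

By Theorem 2(c), the proposed estimator with $c=0$ is asymptotically at least as precise as the pairwise estimator wherever the latter is regular. For PL the comparison is strict. Let $\Sigma$ be the PL information for $\beta_{12}$ from the entire follow-up, and let $\mathcal V_{12}$ be the block of $\mathcal V$ belonging to $\beta_{12}$.

\begin{proposition}
Assume A.1--A.4, with any $c$. If $\Pr(R>t_0)>0$ and $\Var(Z\mid R>t_0)$ is nonsingular, then $\Sigma^{-1}-\mathcal V_{12}$ is positive definite.
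\end{proposition}

The pairwise estimator needs the increments of the cumulative hazards between onset and recruitment. The Breslow estimators that it plugs in are constant below the youngest recruitment age, so they miss part of these increments. The resulting error need not cancel.

\begin{proposition}
Let $Z$ be uniform on $[0,1]$ in the population, $R=1$, $C=\tau=2$, and $h_{12}=h_{13}=h_{23}=1$. Let $Z_{23}(s)=(Z,s)^T$, $\beta_{12}=0$, $\beta_{23}=(1,0)^T$ and $\beta_{13}=\gamma$. There is $\eta\in(0,1)$ such that, whenever $|\gamma|\le\eta$, the pairwise estimator of KG satisfies
\[
\Pr\big(|\wh\beta_{12}^{\,pair}|\le\eta\big)\to0 .
\]
\end{proposition}

This model satisfies KG's assumptions A.1--A.6, so their Theorem 1 needs a further restriction on early onsets. For $0<|\gamma|\le\eta$ it also satisfies our A.1--A.4 with $c=0$ and $t_0=1$, so $\wh\vartheta$ is efficient. In the example, a covariate with no effect on onset shortens survival after diagnosis, and the pairwise estimator attributes the resulting shortage of prevalent cases to the onset hazard.

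\section{Discussion}

The information in the prevalent cases can be recovered in full by one regularized scoring step, with no model for censoring or recruitment. Onsets below the youngest recruitment age can be used because the Cox structure lets the covariates separate early incidence from early mortality.

Some rank condition is needed for this separation. Suppose that $\beta=0$ and $R\ge t_0$, and let $\phi$ be smooth, small, and supported inside $(0,t_0)$. Replacing $h_{12}$ by $h_{12}e^\phi$ and $h_{13}$ by $h_{13}+h_{12}(1-e^\phi)+\phi'$ leaves Eq.\eqref{lik} unchanged, so $H_{12}$ is not identified when $c=0$. If the risk sets are non-negligible from the youngest recruitment age on, one can take $c=t_0$ equal to that age. Theorem 2(a,b) and Proposition 1 then apply with no rank condition and no smoothness, though we do not claim efficiency.

The results are asymptotic, and finite-sample behaviour has not been examined here. Like KG, we rely on Cox models for the two mortality transitions. Weakening those models is a natural next step.

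\appendix
\section{Appendix}

\subsection{Explicit Form of the Pilot Estimator}

Let $\Lambda_k(t)=\int_{t_0}^th^o_k(s)\,ds$, which is negative for $t<t_0$. Define
\[
F(s)=\big(1,\ e^{\beta_{13}^{oT}Z},\ -e^{\beta_{23}^{oT}Z_{23}(s)}\big)^T,
\]
and let $\wt F(s)$ be the same vector with $\wt\beta$ in place of $\beta^o$. Steps 2 and 3 are skipped if $c=t_0$.

\medskip\noindent\textbf{Step 1.} From the follow-up at ages in $(t_0,\tau]$, compute the PL estimators $\wt\beta_k$ and the Breslow estimators $\check\Lambda_k(t)$, $t\ge t_0$.

\medskip\noindent\textbf{Step 2.} Take an equispaced grid $t_0=s_0>s_1>\dots>s_J=c$ with mesh $\nu\asymp n^{-1/3}$. For $j=0,\dots,J-1$ in turn, put
\[
\check\omega_j=\exp\Big\{\wt\beta_{12}^TZ+\sum_k\iota_ke^{\wt\beta_k^TZ_k(s_j)}\check\Lambda_k(R)-e^{\wt\beta_{12}^TZ}\check\Lambda_{12}(s_j)\Big\},
\]
and let $\wh\zeta_j$ minimize over $\zeta\in\mathbb R^3$ the convex function
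\begin{equation}\label{convex}
\PA\,\ind{R\ge t_0}\Big[\ind{T_1>R}\,\check\omega_je^{\zeta^T\wt F(s_j)}-\nu^{-1}\ind{s_{j+1}<T_1\le s_j}\,\zeta^T\wt F(s_j)\Big].
\end{equation}
On $[s_{j+1},s_j)$ set $\check\Lambda_{12}=\check\Lambda_{12}(s_j)-\nu e^{\wh\zeta_{j1}}$, $\check\Lambda_{13}=-\wh\zeta_{j2}$ and $\check\Lambda_{23}=-\wh\zeta_{j3}$.

\medskip\noindent\textbf{Step 3.} Using the result of Step 2, define
\[
\check m(s)=\PA\,\ind{t_0\le R<T_1}\exp\Big[\wt\beta_{12}^TZ+\sum_k\iota_ke^{\wt\beta_k^TZ_k(s)}\{\check\Lambda_k(R)-\check\Lambda_k(s)\}\Big].
\]
Then, for $t<t_0$, replace $\check\Lambda_{12}(t)$ by $-\PA[\ind{t<T_1\le t_0\le R}/\check m(T_1)]$.

\medskip\noindent\textbf{Step 4.} Let $\wt h_k$ be the slope of the piecewise linear interpolant of $\check\Lambda_k$ on an equispaced grid of $[c,\tau]$. The mesh is of order $n^{-3/10}$ if $c<t_0$ and $k\in\{13,23\}$, and of order $n^{-1/2}$ otherwise.

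\medskip
If an optimizer fails to exist or a slope is not positive, the estimators are defined arbitrarily. The proof of Theorem 1 shows that the probability of this tends to zero.

\subsection{Proofs}

A superscript $o$ denotes evaluation at $\theta^o$, and a tilde denotes evaluation at $\wt\theta$. With $0/0=0$ and $z^{\otimes2}=zz^T$, define
\[
\bar z_k(t)=\frac{\E\{Z_k\alpha^o_k(t)\}}{\E\alpha^o_k(t)},\qquad
\Sigma_k(s)=\E\int_s^\tau\{Z_k-\bar z_k(t)\}^{\otimes2}\alpha_k^o(t)\,dt .
\]
The matrix $\Sigma$ of Section 3 is $\Sigma_{12}(c)$.

\medskip\noindent\underline{Assumptions}
\begin{enumerate}[label=A.\arabic*]
\item The observations are i.i.d., with $c\le R\le C\le\tau<\infty$. Given $(R,Z)$, the pair $(T_1,T_2)$ follows model \eqref{model} conditioned on $T_2>R$, and is independent of $C$.
\item The $Z_k(s)$ are bounded and Lipschitz in $s\in[0,\tau]$, with nonrandom constants. Each $h_k^o$ is integrable on $[0,\tau]$, and is bounded and bounded away from zero on $[c,\tau]$.
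\item Each $y_k(t)=\E Y_k(t)$ is bounded away from zero on $(t_0,\tau]$, and each $\Sigma_k(t_0)$ is nonsingular.
\item If $c<t_0$, then each $h^o_k$ has bounded variation on $[c,\tau]$, and the matrix $\E[\ind{R\ge t_0}F(s)^{\otimes2}]$ is nonsingular for every $s\in[c,t_0]$.
\end{enumerate}
Nothing is assumed about the risk sets before $t_0$. For $Z_{23}(s)=(Z^T,s)^T$, the rank condition in A.4 holds if $0$, $\beta^o_{13}$ and the $Z$-part of $\beta^o_{23}$ are distinct, and $Z$ given $R\ge t_0$ either has a density or is a scalar taking at least three values. By continuity, the smallest eigenvalue in A.4 is bounded below in $s$. This remains true after a factor $G$ or $\ind{T_1>R}$ is inserted, because $\Pr(T_1>R\mid R,Z)$ is bounded below.

Throughout, $K$ is a nonrandom constant that may change from line to line, and $O(\cdot)$ refers to such a constant. Inequalities involving estimators hold on events whose probability tends to one and which do not depend on the direction $u$.

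Under A.1, the processes $M_k(t)=N_k(t)-\int_c^t\alpha_k^o\,ds$ are orthogonal martingales for the filtration that contains $C$ and all entry information from the start. Hence $\E(\ell^ou)^2=\mathcal I(u,u)\le K\|u\|^2$. We use three standard results.
\begin{enumerate}[label=(F\arabic*)]
\item Under A.1--A.3, $|\wt\beta-\beta^o|$ and $\sup_{t\ge t_0}|\check\Lambda_k(t)-\Lambda_k(t)|$ are $O_p(n^{-1/2})$ \citep[Sections 3--4]{AG}.
\item For a class of events of finite VC dimension, with probability tending to one, the empirical and true probabilities of all its members satisfy $\mathbb P_n\le2P+K\log n/n$ and $P\le2\mathbb P_n+K\log n/n$ \citep[Theorem 5.1]{BBL}.
\item Lenglart's inequality: a locally square-integrable martingale $M$ starting at zero satisfies $\Pr\{|M(\tau)|>x\}\le y/x^2+\Pr\{\langle M\rangle(\tau)>y\}$ for $x,y>0$ \citep[Section II.5.2]{ABGK}.
\end{enumerate}

\medskip\noindent\underline{Consistency}

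\begin{proof}[Proof of Theorem 1]
The rate of $\delta\beta$ is given by (F1). Put $r_n=n^{-1/3}\log n$, and first consider Step 2. Let $\omega_j$ be $\check\omega_j$ with the true values inserted, and let
\[
\zeta_j=\Big(\log\frac{\Lambda_{12}(s_j)-\Lambda_{12}(s_{j+1})}{\nu},\ -\Lambda_{13}(s_j),\ -\Lambda_{23}(s_j)\Big)^T .
\]
Since $\Gamma^o$ is Lipschitz in $s$, on $\{R\ge t_0\}$ we have
\[
\nu^{-1}\Pr(s_{j+1}<T_1\le s_j\mid X)=\Pr(T_1>R\mid X)\,\omega_je^{\zeta_j^TF(s_j)}\{1+O(\nu)\}.
\]
Consider the gradient of \eqref{convex} at $\zeta_j$, with $\omega_j$ and $F$ in place of their estimates. It is an average of i.i.d.\ terms with mean $O(\nu)$, and with size and variance $O(1/\nu)$. By Bernstein's inequality and a union bound, it is $O(r_n)$ for all $j$ simultaneously. In the same way, $\nu^{-1}\PA\ind{s_{j+1}<T_1\le s_j,\,R\ge t_0}\le K$ for all $j$.

Let $D_j=|\check\Lambda_{12}(s_j)-\Lambda_{12}(s_j)|$. If $D_j\le1$, then by (F1) the actual gradient at $\zeta_j$ is $O(D_j+r_n)$. By A.4 and the uniform law of large numbers, the Hessian has eigenvalues at least $1/K$ on the unit ball around $\zeta_j$. As long as $D_j+r_n$ is below a fixed constant, convexity therefore yields a unique minimizer, with $|\wh\zeta_j-\zeta_j|\le K(D_j+r_n)$. Consequently
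\[
D_{j+1}\le(1+K\nu)D_j+K\nu r_n,\qquad D_0=0 .
\]
Induction gives $D_j+r_n\le(1+K\nu)^jr_n\le e^{Kt_0}r_n$, so the smallness condition holds at every stage. Thus, after Step 2,
\begin{equation}\label{crude}
\max_k\sup_{c\le t\le\tau}|\check\Lambda_k(t)-\Lambda_k(t)|=O_p(r_n).
\end{equation}

The estimators of Steps 1 and 3 both have the form $d\check\Lambda_k=\PA\,dN/\check m$, where $N$ has at most one jump and $\E\,dN(t)=m(t)h_k^o(t)\,dt$. In Step 1, $m(t)=\E\{Y_k(t)e^{\beta_k^{oT}Z_k}\}$. In Step 3, $m(t)=\E[\ind{t_0\le R<T_1}e^{\beta_{12}^{oT}Z+\Gamma^o(t,X)}]$. In both cases $m$ is bounded above and below. Uniformly in $t$, $\check m/m-1$ is $O_p(n^{-1/2})$ in Step 1, and is $O_p(r_n)$ in Step 3 by Eq.\eqref{crude}.

Now $\PA\int_{t_0}^tdN/m-\Lambda_k(t)$ is uniformly $O_p(n^{-1/2})$, being a centred average over a bounded monotone class. So Eq.\eqref{crude} still holds after Step 3. Bernstein's inequality for $\PA\int dN/m$ over cells of length of order $n^{-1/2}$ shows that, on such a grid, $\wt h_k$ differs from the cell averages of $h^o_k$ by $O_p(n^{-1/4}\log n)$, uniformly. On the grid of mesh $n^{-3/10}$, Eq.\eqref{crude} bounds this difference by $O_p(n^{-1/30}\log n)$.

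The cell averages of $h_k^o$ obey the bounds in A.2 and converge to $h_k^o$ in $L_2$. Under bounded variation, their squared $L_2$ error is of the order of the mesh. This proves the bounds on $\wt h_k$ and $\|\delta\|$. Finally, linear interpolation changes $\Lambda_k$ by at most a multiple of the mesh. If $c=t_0$, we obtain $\varepsilon=O_p(n^{-1/2})$. If $c<t_0$, we obtain $\varepsilon=O_p(n^{-3/10})$ and $\|\delta h_{12}\|_2=O_p(n^{-1/4}\log n)$. The product bound follows in both cases.
\end{proof}

\noindent\underline{Normality}

\medskip
Lemma 1 shows that the information controls the components on which $\vartheta$ depends.

\begin{lemma}
For $u=(b,a)$ let $|u|_*^2=|b|^2+\|a_{12}\|_2^2+\sum_k\int_{t_0}^\tau a_k^2\,dt$. Then $|u|_*^2\le K\,\mathcal I(u,u)$ and $|u|_*^2\le K\|u\|_n^2$ for all $u\in\mathcal H$.
\end{lemma}

\begin{proof}
Write $\mathcal I=\mathcal I(u,u)$. Centering $Z_k$ at $\bar z_k$ gives
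\begin{equation}\label{center}
\E\int_s^\tau(g^o_ku)^2\alpha_k^o\,dt=b_k^T\Sigma_k(s)b_k+\int_s^\tau\Big(\frac{a_k}{h_k^o}+b_k^T\bar z_k\Big)^2\E\alpha_k^o\,dt .
\end{equation}
Taking $s=t_0$ and using A.2--A.3, we get $|b|^2+\sum_k\int_{t_0}^\tau a_k^2\le K\mathcal I$. It remains to bound $a_{12}$ on $(c,t_0)$.

Because $\kappa^ou$ vanishes at $S=\infty$, the Cauchy--Schwarz inequality gives $\{\E(\kappa^ou\mid X)\}^2\le(1-\pi^o)\E\{(\kappa^ou)^2\mid X\}$. Hence
\begin{equation}\label{qlow}
q^o(u,u)\ge\pi^o\E\{(\kappa^ou)^2\mid X\}\ge K^{-1}G\int_c^R\{\kappa^ou(s,X)\}^2ds .
\end{equation}
Let $\bar a_k(s)=\int_s^{t_0}a_k\,dt$. For $s<t_0\le R$, the bound already proved gives
\[
\kappa^ou(s,X)=\Big(\frac{a_{12}(s)}{h^o_{12}(s)},\ \bar a_{13}(s),\ \bar a_{23}(s)\Big)F(s)+e^{\beta_{12}^{oT}Z}\bar a_{12}(s)+O(\mathcal I^{1/2}).
\]
Put $\mu(s)^2=\E[G\ind{R\ge t_0}\{\kappa^ou(s,X)\}^2]$, so that $\int_c^{t_0}\mu^2\le K\mathcal I$ by Eq.\eqref{qlow}. The rank condition yields
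\begin{equation}\label{gron}
|a_{12}(s)|\le K\{\mu(s)+\mathcal I^{1/2}+|\bar a_{12}(s)|\}.
\end{equation}
Integrating over $(s,t_0)$ and applying Gronwall's inequality gives $\sup_s|\bar a_{12}(s)|\le K\mathcal I^{1/2}$. Eq.\eqref{gron} then gives $\int_c^{t_0}a_{12}^2\le K\mathcal I$.

For the second inequality, repeat the argument at $\wt\theta$, with $\PA$ replacing $\E$ in Eq.\eqref{center} and in the definitions of $\bar z_k$ and $\Sigma_k$, and with $\PB$ replacing $\E$ in $\mu$. The constants depend only on bounds for $\wt\beta$ and $\wt h_k$, and on lower bounds for the empirical versions of the quantities in A.3--A.4. These bounds hold by Theorem 1 and the uniform law of large numbers.
\end{proof}

Lemma 2 transfers bounds between the two halves, however small the risk sets are.

\begin{lemma}
We have $(\PA+\PB)Y_k(t)\le K\{y_k(t)+\lambda\}$ for all $k$ and $t$. For all $u\in\mathcal H$,
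\[
\PB\,\wt p(u,u)\le K\sum_k\int(a_k^2+|b|^2)(y_k+\lambda)\,dt\le K\|u\|_n^2 .
\]
\end{lemma}

\begin{proof}
The events $\{Y_k(t)=1\}$ are quadrants in the plane of entry and exit ages, so (F2) applies to them. It gives the first claim, hence the first displayed inequality, and also $y_k\le2\PA Y_k+\lambda$. Since $a_k^2\le K\{(\wt g_ku)^2+|b|^2\}$ whenever $Y_k=1$, we have $\int a_k^2\,\PA Y_k\,dt\le K\{\PA\wt p(u,u)+|b|^2\}$. Lemma 1 and $\lambda\|u\|^2\le\|u\|_n^2$ finish the proof.
\end{proof}

Fix $\chi=\sum_jl_j\chi_j$ and $\wh v=\sum_jl_j\wh v_j$. Since $|\chi(u)|\le K|u|_*$, Lemma 1 shows that $\ell^ou\mapsto\chi(u)$ is well defined and continuous. The Riesz theorem gives a unique $\psi\in\mathcal T$ with $\chi(u)=\E(\psi\,\ell^ou)$. This proves the first assertion of Theorem 2, and $\psi=l^T\xi$. With $\sigma^2=\E\psi^2$,
\begin{equation}\label{dist}
\E(\psi-\ell^ou)^2=\sigma^2-2\chi(u)+\mathcal I(u,u).
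\end{equation}
The left side has infimum zero, even over bounded $u$, which proves Eq.\eqref{var}. The infimum need not be attained, so $\wh v$ need not converge in $\mathcal H$. Lemma 3 is the substitute for such convergence.

\begin{lemma}
We have $\chi(\wh v)=\|\wh v\|_n^2\xrightarrow{p}\sigma^2$. For every fixed bounded $u$, $\|\wh v-u\|_n^2\xrightarrow{p}\E(\psi-\ell^ou)^2$.
\end{lemma}

\begin{proof}
The four summands of $\ell^ou$ are orthogonal. Passing to the limit in each, we can write $\psi=\sum_k\int w_k\,dM_k+f(S,X)$, where $w_k$ is predictable, $\E(f\mid X)=0$ and
\[
\sigma^2=\sum_k\E\int w_k^2\alpha_k^o\,dt+\E f^2 .
\]
Below, $\E^o(\cdot\mid X)$ integrates over $S$ under $\theta^o$ with all estimates held fixed, and $\delta h_{12}(\infty)=0$. For every $x>0$,
\[
\PA\int w_k^2Y_k|\delta h_k|\,dt\le x\|\delta h_k\|_1+K\,\PA\int w_k^2\ind{w_k^2>x}Y_k\,dt .
\]
The first term is $o_p(1)$, and the mean of the second tends to zero as $x\to\infty$. The same truncation applies to $f$. Thus
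\begin{equation}\label{ui}
\PA\int w_k^2Y_k|\delta h_k|\,dt=o_p(1),\qquad\PB\E^o\{f^2|\delta h_{12}(S)|\mid X\}=o_p(1).
\end{equation}
For $\theta\in\{\theta^o,\wt\theta\}$ define
\[
\Phi_\theta(u)=\PA\sum_k\int w_k\,g_{\theta k}u\;\alpha_{\theta k}\,dt+\PB\E^o(f\,\kappa_\theta u\mid X).
\]
We make three estimates, each uniform in $u$.

First, $\E\Phi^o(u)=\chi(u)$. The summands of $\Phi^o$ are linear functionals on $\mathcal H$, with norms at most $K(\sum_k\int w_k^2Y_k\,dt)^{1/2}$ and $K\{\E^o(f^2\mid X)\}^{1/2}$, respectively. These norms are square integrable, so $\E\|\Phi^o-\chi\|^2=O(1/n)$. Since $\|u\|\le\lambda^{-1/2}\|u\|_n$ and $n\lambda\to\infty$,
\[
|\Phi^o(u)-\chi(u)|\le o_p(1)\|u\|_n .
\]

Second, the definitions give
\begin{align*}
|\wt g_ku\;\wt\alpha_k-g_k^ou\;\alpha_k^o|&\le KY_k\{|\delta\beta||a_k|+|b|(|\delta\beta|+|\delta h_k|)\},\\
|\wt\kappa u-\kappa^ou|&\le K\{|\delta\beta|\|u\|+\varepsilon|b|+|a_{12}(s)\,\delta h_{12}(s)|\}.
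\end{align*}
By the Cauchy--Schwarz inequality, Eq.\eqref{ui}, Theorem 1 and Lemma 1,
\[
|\wt\Phi(u)-\Phi^o(u)|\le O_p(n^{-1/2})\|u\|+o_p(1)|u|_*\le o_p(1)\|u\|_n .
\]

Third, let $L$ be the likelihood ratio of $S$ given $X$, under $\theta^o$ relative to $\wt\theta$. Under $\wt\theta$, $fL$ has conditional mean zero and conditional variance $\E^o(f^2L\mid X)$. Also $\E^o(f\,\wt\kappa u\mid X)=\Cov_{\wt\theta}(fL,\wt\kappa u\mid X)$. The Cauchy--Schwarz inequality therefore gives
\[
|\wt\Phi(u)|^2\le\Big\{\PA\sum_k\int w_k^2\wt\alpha_k\,dt+\PB\E^o(f^2L\mid X)\Big\}\|u\|_n^2 .
\]
We have $|\wt\alpha_k-\alpha^o_k|\le KY_k(|\delta\beta|+|\delta h_k|)$ and $|L-1|\le K\{\|\delta\|+|\delta h_{12}(S)|\}$. By Eq.\eqref{ui} and the law of large numbers, the term in braces tends to $\sigma^2$ in probability.

Together, the three estimates give $|\chi(u)|\le\{\sigma+o_p(1)\}\|u\|_n$ for all $u$. By Eq.\eqref{normal}, $\chi(\wh v)=\|\wh v\|_n^2$, so $\|\wh v\|_n\le\sigma+o_p(1)$.

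For fixed bounded $u$, both $\wt p(u,u)-p^o(u,u)$ and $\wt q(u,u)-q^o(u,u)$ are $O(\|\delta\|)$, with a constant depending on $u$. Hence $\|u\|_n^2\xrightarrow{p}\mathcal I(u,u)$. By Eqs.\eqref{normal} and \eqref{dist},
\[
0\le\|\wh v-u\|_n^2=\|\wh v\|_n^2-\sigma^2+\E(\psi-\ell^ou)^2+o_p(1).
\]
As $\E(\psi-\ell^ou)^2$ can be made arbitrarily small, $\|\wh v\|_n^2\ge\sigma^2-o_p(1)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem 2(a,b)]
Part (b) follows from Eq.\eqref{dist}, Lemma 3 and polarization. For part (a), write $\PB\,\wt\ell\,\wh v=U(\wh v)+B_1+B_2$, where
\begin{align*}
U(u)&=\PB\Big\{\sum_k\int\wt g_ku\,dM_k+\wt\kappa u(S,X)-\E^o(\wt\kappa u\mid X)\Big\},\\
B_1&=\PB\sum_k\int\wt g_k\wh v\,(\alpha_k^o-\wt\alpha_k)\,dt,\qquad B_2=\PB\E^o(\wt f\wh v\mid X).
\end{align*}
By Lemma 3, $\|\wh v\|_n=O_p(1)$.

\emph{Prospective drift.} We have $\alpha^o_k-\wt\alpha_k=\wt\alpha_k\{\wt g_k\delta+O(|\delta\beta|^2+|\delta\beta||\delta h_k|)\}$. The Cauchy--Schwarz inequality and Lemma 2 give
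\[
|B_1-\PB\wt p(\wh v,\delta)|\le K\|\wh v\|_n|\delta\beta|\|\delta\|=o_p(n^{-1/2}).
\]

\emph{Retrospective drift.} Since $\wt f\wh v$ has conditional mean zero under $\wt\theta$, its value at $\infty$ is $-\int\wt f\wh v\,\wt\rho\,ds$. Thus $\E^o(\wt f\wh v\mid X)=\pi^o\int\wt f\wh v\,(\rho^o-\wt\rho)\,ds$. Where the odds are positive, $\rho^o/\wt\rho=(1+\delta h_{12}/\wt h_{12})e^{x}$, with $x=\delta\beta_{12}^TZ+\Gamma^o-\wt\Gamma=O(\varepsilon)$. Because $\Gamma_\theta$ is linear in the integrated hazards and smooth in $\beta$,
\[
x=\wt\kappa\delta-\delta h_{12}/\wt h_{12}+O(\varepsilon^2).
\]
Moreover,
\[
\int(\rho^o-\wt\rho)\,ds=G\int_c^Re^{\beta_{12}^{oT}Z+\Gamma^o(s,X)}\delta h_{12}(s)\,ds+O(\varepsilon)=O(\varepsilon),
\]
by integration by parts, as $\Gamma^o$ is Lipschitz in $s$. So $\pi^o/\wt\pi=1+O(\varepsilon)$, and
\[
\pi^o(\rho^o-\wt\rho)=\wt\pi\wt\rho\,\big\{\wt\kappa\delta+O(\varepsilon^2+\varepsilon|\delta h_{12}(s)|)\big\}.
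\]
Since $\wt q(\wh v,\delta)=\wt\pi\int\wt f\wh v\;\wt\kappa\delta\;\wt\rho\,ds$, the Cauchy--Schwarz inequality and Theorem 1 give
\[
|B_2-\PB\wt q(\wh v,\delta)|\le K\|\wh v\|_n\,\varepsilon(\varepsilon+\|\delta h_{12}\|_2)=o_p(n^{-1/2}).
\]
Applying Eq.\eqref{normal} with $u=\delta$, we arrive at
\begin{equation}\label{drift}
B_1+B_2=\chi(\delta)-\lambda\langle\wh v,\delta\rangle+(\PB-\PA)\wt p(\wh v,\delta)+o_p(n^{-1/2}).
\end{equation}

\emph{Penalty.} If $c<t_0$, then $\lambda|\langle\wh v,\delta\rangle|\le\lambda^{1/2}\|\wh v\|_n\|\delta\|=o_p(n^{-1/2})$ by Theorem 1. If $c=t_0$, Lemma 1 gives $\|\wh v\|=O_p(1)$, and this term is $o_p(\lambda)$.

\emph{Difference between the halves.} Write $\wh v=(\wh b,\wh a)$, so that
\[
\wt p(\wh v,\delta)=\sum_k\int(\wh a_k+\wt h_k\wh b_k^TZ_k)(\delta h_k+\wt h_k\,\delta\beta_k^TZ_k)\,Y_ke^{\wt\beta_k^TZ_k}\,\wt h_k^{-1}dt .
\]
By Lemma 2, replacing $e^{\wt\beta_k^TZ_k}$ by $e^{\beta_k^{oT}Z_k}$ changes the average over either half by at most $K|\delta\beta|\|\wh v\|_n\|\delta\|=o_p(n^{-1/2})$. Let
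\[
\Xi_k(t)=(\PB-\PA)\big[Y_k(t)e^{\beta_k^{oT}Z_k}\{(1,Z_k^T)^T\}^{\otimes2}\big].
\]
Expanding the fourth moment of a sum of independent centred terms gives $\E|\Xi_k|^4\le K(y_k^2/n^2+y_k/n^3)\le K(y_k+\lambda)^2/n^2$. After the replacement, H\"older's inequality bounds the $k$th term of $(\PB-\PA)\wt p(\wh v,\delta)$ by
\[
K\Big\{\int(\wh a_k^2+|\wh b|^2)(y_k+\lambda)\,dt\Big\}^{1/2}\big(\|\delta h_k\|_4+|\delta\beta|\big)\Big\{\int\frac{|\Xi_k|^4}{(y_k+\lambda)^2}\,dt\Big\}^{1/4}.
\]
The first factor is $O_p(1)$ by Lemma 2. The second is $o_p(1)$, because $\delta h_k$ is bounded and tends to zero in $L_2$. The third is $O_p(n^{-1/2})$. Eq.\eqref{drift} thus reduces to $B_1+B_2=\chi(\delta)+o_p(n^{-1/2})$, and
\begin{equation}\label{reduced}
\chi(\wt\theta)+\PB\,\wt\ell\,\wh v-\chi(\theta^o)=U(\wh v)+o_p(n^{-1/2}).
\end{equation}

\emph{Stochastic term.} Fix a bounded $u$, and condition on half $A$ and on $\{X_i:i\in B\}$. This fixes $\wt\theta$ and $\wh v$. The martingale part of $\sqrt n\,U(\wh v-u)$ has predictable variation at most $K\,\PB\wt p(\wh v-u,\wh v-u)$. The other part has conditional mean zero and conditional variance at most $K\,\PB\wt q(\wh v-u,\wh v-u)$, since $L\le K$. By Lemma 2, both bounds are at most $K\|\wh v-u\|_n^2$.

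The same calculation gives $\sqrt n\{U(u)-\PB\,\ell^ou\}=o_p(1)$, because $\wt g_ku-g_k^ou$ and $\wt\kappa u-\kappa^ou$ are $O(\|\delta\|)$ in $L_2$ over age, uniformly over subjects. Finally, $\sqrt n\,\PB(\ell^ou-\psi)$ has mean zero and variance at most $K\E(\psi-\ell^ou)^2$. By (F3), Chebyshev's inequality and Lemma 3, for every $x>0$,
\[
\limsup_{n\to\infty}\Pr\{\sqrt n\,|U(\wh v)-\PB\psi|>x\}\le Kx^{-2}\E(\psi-\ell^ou)^2,
\]
where $K$ does not depend on $u$. The right side can be made arbitrarily small, so $U(\wh v)=\PB\psi+o_p(n^{-1/2})$. Insert this in Eq.\eqref{reduced}, average over the two halves, and apply the central limit theorem.
\end{proof}

\noindent\underline{Efficiency}

\begin{proof}[Proof of Theorem 2(c)]
For $c=0$ we have $G=1$. The law of an observation is determined by $\theta$ and by the law $Q$ of $(R,Z,C)$ among recruits. Since the distribution of $(R,Z)$ is unrestricted and censoring shares no parameters with the transitions, $\theta$ and $Q$ vary independently. The likelihood is Eq.\eqref{lik} times a factor free of $\theta$.

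Let $u$ have components of bounded variation. For small $|x|$, the path $\theta^o+xu$ stays in the model, and the first two derivatives of its log-likelihood in $x$ are uniformly bounded. The path is therefore differentiable in quadratic mean, with score $\ell^ou$. Along it, $\vartheta$ has derivative $\E(\xi\,\ell^ou)$. Such $u$ are dense in $\mathcal H$, so these scores span a dense subspace of $\mathcal T$.

A path in $Q$ leaves $\vartheta$ fixed. Its score is the conditional expectation, given the observation, of a function of $(R,Z,C)$. By A.1, $\E(\ell^ou\mid R,Z,C)=0$, so this score is orthogonal to $\mathcal T$. Thus, under any of the three censoring models, $\xi$ is a gradient of $\vartheta$ whose coordinates lie in the tangent space. It is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular, and no regular estimator has a smaller asymptotic variance \citep[Lemma 25.23 and Theorem 25.20]{vdV}. Part (a) completes the proof.
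\end{proof}

\noindent\underline{Comparisons}

\begin{proof}[Proof of Proposition 1]
Let $D=\mathcal I(u,u)-b_{12}^T\Sigma b_{12}$. By Eq.\eqref{center} and A.3, each of the quantities
\[
\int_{t_0}^\tau\Big(\frac{a_{12}}{h^o_{12}}+b_{12}^T\bar z_{12}\Big)^2dt,\qquad
\sum_{k\in\{13,23\}}\Big(|b_k|^2+\int_{t_0}^\tau a_k^2\,dt\Big),\qquad\E q^o(u,u)
\]
is at most $KD$. Put $g=g^o_{12}u$. For $t_0<s\le R$, the second bound gives
\[
\kappa^ou(s,X)=g(s)+e^{\beta_{12}^{oT}Z}\int_s^Rg\,h_{12}^o\,dt+O(D^{1/2}).
\]
Gronwall's inequality, used as in Lemma 1, yields $\int_{t_0}^Rg^2\,ds\le K\{\int_{t_0}^R(\kappa^ou)^2ds+D\}$. Multiply by $G\ind{R>t_0}$, take expectations, and use Eq.\eqref{qlow} and the third bound. Combining the result with the first bound, we obtain
\[
\int_{t_0}^\tau\E\big[G\ind{R>s}\{b_{12}^T(Z-\bar z_{12}(s))\}^2\big]\,ds\le KD .
\]
The left side is a quadratic form in $b_{12}$. If it vanishes, then $b_{12}^TZ$ is almost surely constant on $\{R>s\}$ for almost every $s>t_0$, because $\Pr(G=1\mid R,Z)>0$. Letting $s\downarrow t_0$ shows that $b_{12}=0$. Hence $\mathcal I(u,u)\ge b_{12}^T(\Sigma+\Omega)b_{12}$ for some positive definite $\Omega$. Eq.\eqref{var} now gives $\mathcal V_{12}\preceq(\Sigma+\Omega)^{-1}\prec\Sigma^{-1}$.
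\end{proof}

\begin{proof}[Proof of Proposition 2]
Let $\Delta=\ind{V=T_1}$. The pairwise estimator maximizes the average over pairs of $-\log(1+\zeta_{ij}\eta_{ij})$, over a compact set with $0$ in its interior. In KG's notation (their Eqs.(5)--(7)),
\[
\log\eta_{ij}=\beta_{12}(Z_i-Z_j)(\Delta_j-\Delta_i)+\{\wh H_{012}(V_i)-\wh H_{012}(V_j)\}(e^{\beta_{12}Z_i}-e^{\beta_{12}Z_j}).
\]
The term $\zeta_{ij}$ is the product of the estimated factors for transitions 13 and 23. There are no censoring factors because $C$ is fixed, and every pair is valid because $R$ is constant.

The PL estimators are consistent, and all three Breslow estimators converge uniformly on $[0,2]$ to $H^*(t)=\max(t-1,0)$. The pairwise score has a bounded kernel that is Lipschitz in $\beta_{12}$ and in the plugged-in quantities. By the law of large numbers for U-statistics, it converges in probability, uniformly on compact sets, to a function $U^*(\beta_{12};\gamma)$. This function is jointly continuous, because the law of the data is continuous in $\gamma$ in total variation.

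Take $\gamma=0$. The limiting factor for transition 13 is then one. The factor for transition 23 is also one, since it involves only increments of $H^*$ within $[0,1]$. At $\beta_{12}=0$ we also have $\eta_{ij}=1$. With $E_i=\Delta_i-H^*(V_i)$, differentiation gives
\[
U^*(0;0)=\tfrac12\E\{(Z_1-Z_2)(E_1-E_2)\}=\Cov\{Z,\Delta-H^*(V)\}.
\]
Now $\Delta-H^*(V)=\ind{T_1\le1}+M_{12}(2)$, and the martingale has mean zero given $Z$. The odds of $T_1\le1$ given $Z=z$ equal $\int_0^1\exp\{(1-s)(2-e^z)\}\,ds$, which is strictly decreasing in $z$. Therefore $U^*(0;0)<0$.

By continuity, $U^*$ is negative and bounded away from zero on a square $[-\eta,\eta]^2$, with $[-\eta,\eta]$ interior to the parameter set. For $|\gamma|\le\eta$, with probability tending to one, the pairwise score then has no zero in $[-\eta,\eta]$, so no maximizer lies there.
\end{proof}

\end{document}
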